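# Optimal Welfare and Near-Full Revenue for Agents with DSL Strategies: Sybil Attacks without Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gafni and Tennenholtz showed that VCG maximizes welfare under Sybil attacks when bidders play DSL (distinguishable safety level) strategies. With $m$ items and values on an $\epsilon$-grid, their theorem restricts bids to a grid of step $\epsilon/(2\cdot m!)$, and it gives no revenue guarantee. We strengthen it for monotone valuations, with ties broken by an arrival order that bidders treat as uncertain. Strategies are pure unless stated otherwise.

- With no discretization, a deterministic discounted pay-as-bid auction makes truthfulness DSL. Every DSL profile yields exactly optimal welfare, and revenue as close to that welfare as the designer chooses.
- On a grid, the same holds for mixed DSL strategies, with bids on the valuation grid and payments in multiples of $\epsilon/(2m)$. This answers an open question of Gafni and Tennenholtz. VCG itself is also welfare-optimal in pure DSL strategies without any refinement of the grid.
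- For real-valued general, subadditive, XOS or submodular valuations, any welfare approximation algorithm gives a randomized mechanism in which one truthful bid is the unique DSL action of every nonzero type. Its expected welfare and revenue match the algorithm's guarantee up to a factor arbitrarily close to one.

## 1 Introduction

An online bidder may know nothing about her competitors, and the seller may not know how many of the bids are hers. The first kind of ignorance can help with the second. An attack that uses several identities may pay off against some competitors and backfire against others, so a cautious bidder may avoid it.

Gafni and Tennenholtz [8] made this precise for combinatorial auctions, using the DSL solution concept. We isolate the property of payments that drives their welfare theorem. This lets us remove the discretization, collect almost all of the welfare as revenue, and replace exact optimization by an approximation algorithm.

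### 1.1 Robust Choice under Uncertainty

A DSL agent compares two actions by their worst outcomes, after discarding the states in which they give the same utility. This is the discrimin order studied by Dubois and Fortemps [4]. It is closely related to the protective behavior of Barberà and Dutta [3].

Discounted first-price payments and approximation algorithms have been studied under other robust notions. Hartman, Segal-Halevi and Tao [9] show that a single-item first-price auction with a discount has no manipulation that sometimes helps and never hurts. Eliaz and Gonen [5] give an $O(\sqrt m)$-approximate combinatorial auction in which such a manipulation requires knowing every other report. Archbold, de Keijzer and Ventre [2] use specially designated bid profiles to turn approximation algorithms into not obviously manipulable auctions with high revenue. These works concern agents with one identity. We allow any number of identities, and our guarantees hold for every DSL profile.

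### 1.2 Sybil Attacks, Welfare, and Revenue

False-name bids destroy the truthfulness of VCG [12]. Under mild conditions, mechanisms that resist them in dominant strategies guarantee at most a $2/(m+1)$ fraction of the optimal welfare [10]. A Bayesian analysis gives positive results for VCG in restricted settings [7].

The closest result to ours is Theorem 4.2 of [8]: with values on an $\epsilon$-grid and bids on an $\epsilon/(2\cdot m!)$-grid, DSL play in VCG is welfare-optimal. We know of no later improvement of it. Its authors report a counterexample for continuous VCG. They also show that a discrete single-item first-price auction collects the highest value up to $\epsilon$. They ask whether such welfare and revenue guarantees extend to combinatorial auctions, and whether a polynomial discretization suffices. VCG cannot provide the revenue guarantee, since a lone bidder pays nothing.

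### 1.3 Our Results

Section 2 defines the model. We make two conventions that [8] does not fix: valuations are monotone (free disposal), and the arrival order of bids, which breaks ties, is part of the nature state.

Section 3 contains the main result, Theorem 3.3. Consider an auction that maximizes reported welfare, charges non-pivotal winners their bids, and gives pivotal winners a rebate bounded away from zero. Every pure DSL profile of such an auction is welfare-optimal. VCG on any grid is one instance. Another is a discounted pay-as-bid auction that works for real bids, makes truthfulness DSL, and earns at least $(1-\eta)\mathrm{OPT}$ for any chosen $\eta\in(0,1]$. Its discrete version answers both parts of the question above (Corollary 3.10).

Our proof keeps two ideas from [8]: the division into overbidding, underbidding and exact attacks, and the comparison of the states in which an attack and the truth earn zero. The test states and the existence arguments are different. A different existence argument is needed, because truthfulness need not be DSL in discrete VCG (Example 3.11), contrary to Claim 4.6 of [8].

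Section 4 gives the reduction from approximation algorithms. It is randomized, and it applies to classes of real-valued bids with a simple closure property. Appendix A treats mixed strategies on a grid, and Appendix B treats random tie-breaking for real bids.

## 2 DSL: Definition and Basic Properties

Let $M$ be a set of $m\ge1$ items. The *money scale* $G$ is either $\mathbb R_{\ge0}$ or $\mathrm{Grid}(\delta)=\{0,\delta,2\delta,\dots\}$. A *bid* is a monotone function $b:2^M\to G$ with $b(\emptyset)=0$. An agent's valuation (type) $v$ is a function of the same kind, and may lie on a coarser subgrid as in [8]. We write $\chi$ for the function that is $1$ on nonempty bundles and $0$ on $\emptyset$. Items may remain unsold. $\mathrm{OPT}$ is the optimal welfare of the real agents.

An *action* is a nonempty finite list $\mathbf b=(b_1,\dots,b_k)$ of bids, one per identity. The truthful action is $\mathrm{truth}=(v)$.

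A *nature state* $s$ consists of a finite list of rival bids in order of arrival, and numbers $\pi_1\le\pi_2\le\cdots$. Here $\pi_j$ is the number of rival bids that precede the agent's $j$-th bid, if she sends one. In particular, the rivals may all come first or all come last.

The utility $u(\mathbf b,s)$ is the agent's value for the union of her identities' bundles, minus their total payment. In a randomized mechanism we take the expectation over the mechanism's coins.

**Definition 2.1** ([8]). Let $D(a,a')=\{s:u(a,s)\ne u(a',s)\}$. Action $a$ *beats* $a'$, written $a\succ a'$, if $D(a,a')\neq\emptyset$ and
$$\inf_{s\in D(a,a')}u(a,s)>\inf_{s\in D(a,a')}u(a',s).$$
An action is *DSL* if no action beats it. In a *DSL profile*, every agent plays an action that is DSL for her type.

Actions are pure unless stated otherwise. The relation $\succ$ is asymmetric, and it depends on an action only through the function $u(a,\cdot)$. Its transitivity is standard for finitely many states. We include a proof that covers infima.

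**Lemma 2.2.** *We have $a\succ a'$ if and only if there is a real $t$ such that*

1. *$u(a,s)<t$ implies $u(a',s)=u(a,s)$, and*
2. *some state has $u(a',s)<t\le u(a,s)$.*

*Consequently, $\succ$ is transitive.*

*Proof.* Write $D=D(a,a')$. Condition 1 says that $\inf_D u(a,\cdot)\ge t$. Given this, condition 2 says that $\inf_D u(a',\cdot)<t$. This proves the equivalence.

Let $a\succ a'$ and $a'\succ a''$ with thresholds $t_1$ and $t_2$, and put $t=\min\{t_1,t_2\}$. Condition 1 holds for $a,a''$ and $t$. If $t_2\le t_1$, take $s$ with $u(a'',s)<t\le u(a',s)$. Then $u(a,s)\ge t$, since otherwise $u(a',s)=u(a,s)<t$. If $t_1<t_2$, take $s$ with $u(a',s)<t\le u(a,s)$. Then $u(a'',s)=u(a',s)<t$. So condition 2 holds in both cases. ∎

Taking $t=0$ and $t=c$ gives the following test.

**Corollary 2.3.** *Suppose that $u(\mathrm{truth},\cdot)$ takes values in $\{0\}\cup[c,\infty)$ for some $c>0$. Then $\mathrm{truth}\succ a$ in each of these cases:*

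- *(a) $a$ has negative utility in some state;*
- *(b) $a$ earns zero whenever truth earns zero, and in some state $a$ earns zero while truth earns a positive amount.*

## 3 Main Result: Welfare and Revenue under False-name Attacks

Fix the list of all submitted bids. An allocation gives disjoint bundles $S_j$ to the identities, and we call $b_j(S_j)$ the *accepted bid* of $j$. Let $W$ be the largest possible sum of accepted bids. An allocation that attains $W$ is *optimal*.

Let $W_{-j}$ be the same maximum without identity $j$. We call $j$ *pivotal* if $W>W_{-j}$. Equivalently, its accepted bid is positive in every optimal allocation.

**Definition 3.1.** A *rebate auction* chooses an optimal allocation whose vector of accepted bids, in arrival order, is lexicographically largest. Identities with accepted bid zero receive nothing, and any fixed rule settles the remaining ties. Identity $j$ pays $b_j(S_j)-r_j$, where the rebate $r_j\ge0$ depends on the submitted list.

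The auction has the *gap property* if

- $r_j=0$ whenever $j$ is not pivotal, and
- $r_j\ge c(b_j)$ whenever $j$ is pivotal, where $c(b_j)>0$ depends only on its own bid.

VCG with Clarke payments is the rebate auction with $r_j=W-W_{-j}$. On $\mathrm{Grid}(\delta)$ it has the gap property, with $c=\delta$. (The payment formula displayed in [8] keeps the payer's own bid in both terms. We read it as Clarke's rule, since the argument there uses that truthfulness is dominant for a single identity.)

**Definition 3.2.** Fix $\eta\in(0,1]$ and $\kappa>0$, and let $d(S,x)=\min\{\eta x,\ \kappa|S|/m\}$. The *discounted auction* is the rebate auction with
$$r_j=\min\big\{d(T_j,b_j(T_j)):\ (T_\ell)_\ell\text{ is an optimal allocation}\big\}.$$

Thus each identity receives the smallest discount that any optimal allocation would give it. Payments are nonnegative, and
$$\sum_j r_j\le\min\{\eta W,\kappa\}.\tag{1}$$
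A non-pivotal identity has rebate zero. A pivotal identity has rebate at least $\min\{\eta\mu,\kappa/m\}$, where $\mu$ is the least positive value of its bid. The discounted auction therefore has the gap property on both money scales.

**Theorem 3.3.** *Consider monotone valuations, pure actions with any number of identities, and the tie-breaking rule of Definition 3.1.*

1. *On either money scale, in every rebate auction with the gap property, every DSL profile has welfare $\mathrm{OPT}$.*
2. *On either money scale, truth is DSL in the discounted auction. An action is DSL if and only if it has the same utility as truth in every state. Every DSL profile has welfare $\mathrm{OPT}$ and revenue at least*
$$\max\{(1-\eta)\,\mathrm{OPT},\ \mathrm{OPT}-\kappa\}.$$
3. *On every grid that contains the values, every type has a DSL action in VCG, and every DSL profile has welfare $\mathrm{OPT}$.*

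*Proof.* We first describe the rivals by the prices they induce, and show that one rival can induce any monotone prices. We use this to show that truth beats all overbidding and underbidding attacks. The remaining attacks preserve optimal welfare. Finally, we prove that DSL actions exist in the two specific auctions.

Fix a type $v$, an action $\mathbf b$ and a state $s$. The *aggregate bid* of the agent is
$$B(T)=\max\Big\{\sum_{j=1}^k b_j(T_j):\ T_1,\dots,T_k\subseteq T\text{ pairwise disjoint}\Big\}.$$
It is itself a bid. Let $R$ be the aggregate bid of the rivals, and put
$$P_s(T)=R(M)-R(M\setminus T),\qquad g(\mathbf b,s)=\max_{T\subseteq M}\big(B(T)-P_s(T)\big).$$
The prices $P_s$ are monotone. Taking $T=\emptyset$ shows that $g(\mathbf b,s)\ge0$.

**Claim 3.4.** *The following hold in every rebate auction.*

- *(i) $W=R(M)+g(\mathbf b,s)$. In any optimal allocation, the union $S$ of the agent's bundles maximizes $B-P_s$, and her accepted bids sum to $B(S)$. Conversely, if $T$ maximizes $B-P_s$, every split of $T$ that attains $B(T)$ extends to an optimal allocation.*
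- *(ii) If $g(\mathbf b,s)=0$, none of her identities is pivotal. The truthful identity is pivotal if and only if $g(\mathrm{truth},s)>0$.*
- *(iii) For every bid $P$, a single rival bid $P^*$ induces $P_s=P$. If this rival comes first and $g(\mathbf b,s)=0$, the agent receives nothing.*

*Proof.* We have $W=\max_T\big(B(T)+R(M\setminus T)\big)$, which gives the formula and the converse in (i). In an optimal allocation, her accepted bids sum to at most $B(S)$, and those of the rivals to at most $R(M\setminus S)$. These two bounds sum to at most $W$, so all three inequalities are equalities.

For (ii), each of her identities has $R(M)\le W_{-j}\le W$. If she has only one identity, then $W_{-j}=R(M)$.

For (iii), take the dual set function $P^*(X)=P(M)-P(M\setminus X)$. It is monotone, takes values in $G$, and vanishes on $\emptyset$. Also, $P^*(M)-P^*(M\setminus T)=P(T)$. If $g(\mathbf b,s)=0$, then $W=P^*(M)$. When the rival comes first, the lexicographic rule therefore accepts $W$ from it and zero from everyone else. ∎

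By (i), if the agent receives $S$ in total, then
$$u(\mathbf b,s)=v(S)-B(S)+\sum_{j=1}^k r_j.\tag{2}$$

From now on assume the gap property. Truth earns $0$ if $g(\mathrm{truth},s)=0$, and at least $c(v)$ otherwise. So Corollary 2.3 applies.

Call $\mathbf b$ *overbidding* if $B(T)>v(T)$ for some $T$, and *exact* if $B=v$. In the remaining case, where $B\le v$ and $B\ne v$, call it *underbidding*.

**Claim 3.5.** *Truth beats every overbidding action.*

*Proof.* Let $\Delta=\max_T(B(T)-v(T))>0$. Then $P=v+\Delta\chi$ is a bid. Let $s$ consist of the rival $P^*$, arriving last.

We have $g(\mathbf b,s)=0$, so the agent gets no rebate. Some nonempty $T$ has $B(T)=P(T)>0$. Hence some optimal allocation accepts a positive bid from her. Her identities come first, so the chosen allocation does too.

Her bundle $S$ is thus nonempty and satisfies $B(S)=P(S)=v(S)+\Delta$. By (2), her utility is $-\Delta$. Apply Corollary 2.3(a). ∎

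**Claim 3.6.** *Truth beats every underbidding action.*

*Proof.* Suppose that truth earns zero in $s$. Then $B\le v\le P_s$, so $g(\mathbf b,s)=0$ and the attack gets no rebate. Its bundle $S$ satisfies $B(S)=P_s(S)$, which forces $B(S)=v(S)$. By (2), the attack earns zero.

Now let $s$ consist of the rival $B^*$, arriving first. Then $g(\mathbf b,s)=0$, so the attack receives nothing and earns zero. However, $g(\mathrm{truth},s)=\max_T(v(T)-B(T))>0$, so truth earns a positive amount. Apply Corollary 2.3(b). ∎

**Claim 3.7.** *If all agents play exact actions, then $W=\mathrm{OPT}$ and the real welfare is $\mathrm{OPT}$.*

*Proof.* Group the identities by owner. Then $W$ is the maximum of $\sum_iB_i(T_i)=\sum_iv_i(T_i)$ over disjoint bundles $T_i$, which is $\mathrm{OPT}$. By Claim 3.4(i), each agent's accepted bids sum to her true value for what she receives. ∎

Claims 3.5–3.7 prove part 1. Together with (1), they give the welfare and revenue statements in parts 2 and 3.

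We turn to the DSL actions of the discounted auction. Call $T$ *demanded* in $s$ if it maximizes $v-P_s$.

**Claim 3.8.** *In the discounted auction,*
$$u(\mathrm{truth},s)=\min\{d(T,v(T)):T\text{ is demanded in }s\}.$$
*If $B\le v$ and $B(T)=v(T)$ for a demanded $T$, then $u(\mathbf b,s)\le d(T,v(T))$.*

*Proof.* By Claim 3.4(i), the demanded bundles are exactly those that the truthful identity receives in optimal allocations. This gives the formula.

Under the assumptions of the second statement, $g(\mathbf b,s)=g(\mathrm{truth},s)$, and $T$ maximizes $B-P_s$. The bundle $S$ that the attack receives satisfies
$$B(S)-P_s(S)=g(\mathrm{truth},s)\ge v(S)-P_s(S),$$
so $B(S)=v(S)$. Choose disjoint $T_j\subseteq T$ with $\sum_jb_j(T_j)=v(T)$. They extend to an optimal allocation. By (2) and Definition 3.2,
$$u(\mathbf b,s)=\sum_{j=1}^kr_j\le\sum_{j=1}^k d(T_j,b_j(T_j))\le\min\{\eta v(T),\kappa|T|/m\}.\qquad∎$$

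By Claim 3.8, an exact action never earns more than truth. Suppose that it earns less in some state. Truth has finitely many utility values, so it attains its minimum on $D(\mathrm{truth},\mathbf b)$. In a minimizing state the attack earns strictly less, and hence $\mathrm{truth}\succ\mathbf b$.

So every action is either beaten by truth or has the same utility function as truth. By asymmetry, the DSL actions are precisely those of the second kind. This completes part 2.

For VCG we carry out a finiteness argument, a route suggested in a footnote of [8].

**Claim 3.9.** *In VCG on a grid, every type has a DSL action.*

*Proof.* By (2), an exact action earns $\sum_{j=1}^k(W-W_{-j})$, which does not depend on the arrival order. Each of its bids is at most $v$, so these bids come from a finite set.

An allocation gives nonempty bundles to at most $m$ identities. If a bid occurs at least $m+2$ times in the action, deleting one copy therefore changes neither $B$, nor $W$, nor any remaining $W_{-j}$. The deleted copy had rebate zero. Hence exact actions have only finitely many utility functions.

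Truth is exact, and $\succ$ is a strict partial order. So some exact action $\mathbf a$ is beaten by no exact action. If a non-exact $\mathbf b$ beat $\mathbf a$, Claims 3.5 and 3.6 would give $\mathrm{truth}\succ\mathbf b\succ\mathbf a$. Then $\mathrm{truth}\succ\mathbf a$, a contradiction. Thus $\mathbf a$ is DSL. ∎

This completes the proof of Theorem 3.3. ∎

The next corollary answers the question of [8] about revenue and polynomial discretization.

**Corollary 3.10.** *Let values and bids lie in $\mathrm{Grid}(\epsilon)$, and run the discounted auction with $\eta=1$ and $\kappa=\epsilon/2$. All payments lie in $\mathrm{Grid}(\epsilon/(2m))$. Truth is DSL, and every DSL profile has welfare $\mathrm{OPT}$ and revenue at least $\mathrm{OPT}-\epsilon/2$. This holds for both pure and mixed DSL.*

*Proof.* For $x\in\mathrm{Grid}(\epsilon)$, the discount $d(S,x)$ is $0$ if $x=0$, and $\epsilon|S|/(2m)$ otherwise. Apply Theorem 3.3 for pure actions and Proposition A.1 for mixed actions. ∎

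Some revenue loss is unavoidable in a rebate auction that makes truth DSL for every type. Every list of bids is a truthful profile, so revenue $\mathrm{OPT}$ on all truthful profiles would force all rebates to vanish. Truth would then always earn zero. For a positive $x\in G$ and the type $2x\chi$, the bid $x\chi$ would beat it, since that bid earns $x$ when it wins and $0$ otherwise.

We end the section by showing why Claim 3.9 cannot simply use the truthful action.

**Example 3.11** (Truth need not be DSL in discrete VCG). Let there be two items, and let $1/\delta\ge2$ be an integer. Let $v$ be $2$ on each item and $3$ on the pair. The attack $\mathbf b=(2\chi,\chi)$ is exact.

Write $g=g(\mathrm{truth},s)=g(\mathbf b,s)$. Truth earns $g$. On nonempty bundles $\chi\le v-1$, so $g((\chi),s)\le\max\{0,g-1\}$. The first identity's rebate is therefore at least $\min\{g,1\}$, and so is $u(\mathbf b,s)$. If $g=0$, both actions earn zero. All utilities lie on the grid, so $u(\mathbf b,s)<2\delta$ implies $u(\mathbf b,s)=g$.

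Now take one rival who bids $3-\delta$ on the pair and zero on single items. Truth earns $\delta$. Each Sybil identity gets rebate $\delta$, so the attack earns $2\delta$. By Lemma 2.2 with $t=2\delta$, the attack beats truth. The choice $\epsilon=1$, $\delta=1/4$ is an instance of the grids used in [8].

## 4 Application to Approximation Algorithms

The auctions of Section 3 maximize welfare exactly, which is computationally hard in general. With an arbitrary approximation algorithm, Claim 3.6 can fail, because an underbid may win where the truth loses. We restore the claim by serving only identities that rank highly on their bundles, and by rewarding high ranks in a rare lottery. Using a rare lottery to supply incentives is a familiar device from virtual implementation [1].

In this section $G=\mathbb R_{\ge0}$. Types and all bids belong to a class $\mathcal V$ such that
$$w\in\mathcal V,\ \lambda>0,\ \Delta\ge0\quad\Longrightarrow\quad\lambda w+\Delta\chi\in\mathcal V.\tag{3}$$
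The general, subadditive, XOS and submodular classes satisfy (3), since each is a convex cone that contains $\chi$. Bids are fixed at submission, and the mechanism may access them through oracles.

Let $A$ be a possibly randomized algorithm. For every list of bids from $\mathcal V$, assume that it returns an allocation whose accepted bids have expected sum at least $W/\alpha$.

**Definition 4.1.** Fix $\eta\in(0,1)$. Let $N$ be the number of submitted bids, and put $\beta_N=N/(N+1)$. On each bundle, rank the identities by decreasing bid, with earlier arrivals first among equal bids. The mechanism $\mathcal M_A$ has two branches.

*Main branch, with probability $1-\eta$.* Run $A$, and discard the bundles whose accepted bid is zero. While some bundle is held by an identity of rank greater than $m$ on it, move it to an identity of rank at most $m$ on it that holds nothing. Each final holder pays its bid.

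*Lottery, with probability $\eta$.* Draw $F\subseteq M$ and $\ell\in\{1,\dots,m+1\}$ uniformly and independently. Let $x$ be the bid on $F$ of the identity of rank $\ell$. If there is no such identity, or if $x=0$, nothing is sold. Otherwise:

- If $\ell\le m$, this identity buys $F$ for $x/2$.
- If $\ell=m+1$, let $z$ be the bid of rank $m$ on $F$, and set the *reserve* $\rho=\beta_Nz$. The identity buys $F$ for $x/2$ if $x>\rho$, and for $x$ if $x=\rho$. Nothing is sold if $x<\rho$.

A move in the main branch is always possible, since at most $m-1$ identities hold other bundles. Each bundle moves at most once, and its accepted bid does not decrease. Apart from at most one call to $A$, the mechanism uses $O(Nm)$ value queries and polynomially many arithmetic operations.

**Theorem 4.2.** *Let $\mathcal V$ be a class of monotone real-valued bids that satisfies (3), and let actions be pure. In $\mathcal M_A$, truth is the unique DSL action of every nonzero type. The DSL actions of the zero type are the lists of zero bids. Every DSL profile has expected welfare and expected revenue at least $(1-\eta)\,\mathrm{OPT}/\alpha$.*

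*Proof.* We show that an overbid by any identity risks a loss, and that every other deviation of a nonzero type falls under Corollary 2.3(b).

Truth earns zero in the main branch. Its expected utility is $q\sum_F v(F)/2$, where $q=\eta/((m+1)2^m)$ and the sum ranges over the bundles that the lottery can sell to it at half price. This takes finitely many nonnegative values, so Corollary 2.3 applies. Fix an action $\mathbf b=(b_1,\dots,b_k)$.

**Claim 4.3.** *If $b_j(F)>v(F)$ for some $j$ and $F$, then $\mathbf b$ has negative utility in some state.*

*Proof.* Let $\Delta=\max_{j,F}(b_j(F)-v(F))>0$ and $w=v+\Delta\chi$. Take $m$ rivals, each bidding $w/\beta_{m+k}$.

On every nonempty $F$, the rivals bid strictly more than $w(F)$, and the agent's identities bid at most $w(F)$. She can therefore buy only in the lottery, at rank $m+1$. The reserve there is $w(F)$. So every sale to her has price $w(F)=v(F)+\Delta$. Such a sale has positive probability, on a bundle that attains $\Delta$. ∎

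**Claim 4.4.** *If $b_j\le v$ for all $j$, then $\mathbf b$ earns zero whenever truth earns zero.*

*Proof.* Let truth earn zero in a state with $h$ rival bids. Consider $j$ and $F$ with $x=b_j(F)>0$. Then $v(F)>0$, and truth cannot buy $F$ at half price. So at least $m$ rivals rank ahead of the truthful bid on $F$.

Every rival ahead of the truthful bid is also ahead of all the Sybil identities, because they bid no more and arrive no earlier. Thus $j$ has rank greater than $m$ on $F$, and cannot receive $F$ in the main branch. Moreover, the bid $z$ of rank $m$ is the same under both actions.

Suppose that $j$ has rank $m+1$. Then exactly $m$ rivals are ahead of the truthful bid, so that bid also has rank $m+1$. Since it does not get half price,
$$x\le v(F)\le\beta_{h+1}z\le\beta_{h+k}z.$$
The last term is the reserve that $j$ faces. A sale therefore requires equality throughout, and its price is $x=v(F)$. The lottery sells only one bundle, so the agent earns zero. ∎

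**Claim 4.5.** *Suppose that $v\ne0$, that $b_j\le v$ for all $j$, and that $\mathbf b\ne\mathrm{truth}$. Then in some state $\mathbf b$ earns zero and truth earns a positive amount.*

*Proof.* Case 1: $k\ge2$. Choose $\lambda$ with $1/\beta_{m+k}<\lambda<1/\beta_{m+1}$, and take $m$ rivals, each bidding $\lambda v$. Since $\lambda>1$, they hold the first $m$ ranks on every $F$ with $v(F)>0$. Under the attack, the reserve on such a bundle is $\beta_{m+k}\lambda v(F)>v(F)$, so the agent buys nothing. Under truth, it is $\beta_{m+1}\lambda v(F)<v(F)$, so she can buy at half price.

Case 2: $k=1$. Choose $F$ and $\Delta>0$ with $b_1(F)+\Delta<v(F)$. Take $m$ rivals, each bidding $(b_1+\Delta\chi)/\beta_{m+1}$. On every nonempty bundle, $b_1$ has rank $m+1$ and falls short of the reserve by $\Delta$. It therefore buys nothing. On $F$, the truthful bid either has rank at most $m$, or has rank $m+1$ and exceeds the reserve $b_1(F)+\Delta$. In both cases it can buy at half price. ∎

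All rival bids used above belong to $\mathcal V$ by (3). By Corollary 2.3, truth beats every other action of a nonzero type, and so it is the unique DSL action. For $v=0$, truth beats every action that contains a nonzero bid. All other actions of this type earn zero in every state.

In a DSL profile, the submitted list thus consists of the true valuations and possibly some extra zero bids. Hence $W=\mathrm{OPT}$. In the main branch, welfare and revenue both equal the sum of accepted bids, whose expectation is at least $\mathrm{OPT}/\alpha$. In the lottery both are nonnegative. ∎

For example, Vondrák [11] gives a randomized polynomial-time algorithm that obtains a $1-1/e-o(1)$ fraction of the optimal welfare for monotone submodular bids, using value queries. Feige [6] obtains a $1/2$ fraction in expectation for subadditive bids, using demand queries. Up to the factor $1-\eta$, Theorem 4.2 secures the same fractions of $\mathrm{OPT}$ as both welfare and revenue against DSL Sybil attackers.

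## 5 Discussion and Future Directions

In the welfare theorem for VCG, the role of the grid is to keep a truthful bidder's positive utilities away from zero. A payment rule can do this directly, and it can do so with arbitrarily small rebates. Theorem 3.3 also covers a cartel that shares items and money and chooses a DSL action jointly. Such a cartel is one agent, whose valuation is the aggregate of its members' valuations.

With real bids, our proofs deter small overbids through states with exact equalities: a tie in Section 3, and a bid equal to the reserve in Section 4. A DSL agent who plays pure actions must take these states into account. An agent who randomizes without atoms could avoid them, and we claim nothing about mixed DSL for real bids. On a grid, Appendix A does cover mixed actions.

Several questions remain open:

- Are exactly optimal welfare and near-full revenue possible with real bids and mixed DSL strategies?
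- For which algorithms can the reduction of Section 4 be made deterministic without paying losers?
- How much revenue can be guaranteed when agents know bounds on their rivals' bids?

## Appendix A: Mixed DSL Strategies

On a grid there are countably many actions. A mixed action is a distribution over them, and it is *mixed DSL* if no mixed action beats it in expected utility. In the discounted auction utilities are at most $v(M)$, so expectations exist in $[-\infty,\infty)$.

**Proposition A.1.** *In the discounted auction on $\mathrm{Grid}(\delta)$ with $\kappa<\delta$, truth is mixed DSL, and every mixed DSL action is supported on exact actions. The welfare and revenue bounds of Theorem 3.3(2) therefore hold with probability one in every mixed DSL profile.*

*Proof.* Let $\sigma$ be a mixed action and $D=D(\mathrm{truth},\sigma)$. We first show that truth beats $\sigma$ whenever $D\ne\emptyset$.

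Case 1: the support of $\sigma$ contains an overbidding action. Let $s$ consist of the rival $v^*$, arriving first, so that $P_s=v$. By Claim 3.4(iii), every action with $B\le v$ earns zero. An overbidding action has $g(\mathbf b,s)\ge\delta$. By (1) and (2), it earns at most $-\delta+\kappa<0$. Thus $u(\sigma,s)<0$, and truth beats $\sigma$.

Case 2: every action in the support has $B\le v$. Call a nonempty bundle $T$ *tight* if $v(T')<v(T)$ for all $T'\subsetneq T$. For a tight $T$, lowering $v$ by $\delta$ at $T$ alone gives a bid $P$. Let $s_T$ consist of the rival $P^*$, arriving first.

The only demanded bundle in $s_T$ is $T$. By Claim 3.8, truth earns $d(T,v(T))>0$ there, and a supported action with $B(T)=v(T)$ earns no more. A supported action with $B(T)<v(T)$ has $B\le P$ and earns zero. Hence, if some supported action has $B(T)<v(T)$, then
$$u(\sigma,s_T)<u(\mathrm{truth},s_T)=d(T,v(T)).\tag{4}$$

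Suppose that $D\ne\emptyset$. Choose $s\in D$ that minimizes the utility of truth. Among the demanded bundles with $d(T,v(T))=u(\mathrm{truth},s)$, choose an inclusion-minimal $T$. It is empty or tight. Indeed, a proper subset of equal value would also be demanded, since $P_s$ is monotone, and its discount would be no larger.

If all supported actions have $B(T)=v(T)$, then Claim 3.8 and $s\in D$ give $u(\sigma,s)<u(\mathrm{truth},s)$. Otherwise $T$ is tight, and (4) gives $s_T\in D$ and $u(\sigma,s_T)<u(\mathrm{truth},s)$. In both cases truth beats $\sigma$.

It follows that truth is mixed DSL, and that a mixed DSL action $\sigma$ falls under Case 2 with $D=\emptyset$. Suppose that an action in its support were not exact, and take an inclusion-minimal $T$ with $B(T)<v(T)$. For $T'\subsetneq T$ we have $v(T')=B(T')\le B(T)<v(T)$, so $T$ is tight. Then (4) contradicts $D=\emptyset$. The welfare and revenue bounds follow from Claim 3.7 and (1). ∎

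## Appendix B: Random Tie-breaking

**Proposition B.1.** *For real bids and pure actions, Theorem 3.3(2) also holds when the auction orders the identities uniformly at random and agents evaluate each list of rival bids by expected utility.*

*Proof.* By Claim 3.8, the utility of truth does not depend on the order. Claims 3.7 and 3.8, and the first paragraph of the proof of Claim 3.6, hold for every order. Only the two test states need attention.

In the state of Claim 3.5, the attack earns $0$ or $-\Delta$ under every order. It earns $-\Delta$ when the rival is last, so its expected utility is negative.

In Claim 3.6, replace the rival $B^*$ by $(B+\Delta\chi)^*$, where $0<\Delta<\max_T(v(T)-B(T))$. The only maximizer of $B-P_s$ is then $\emptyset$, so the attack earns zero under every order. Truth is still pivotal. The rest of the proof is unchanged. ∎
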